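\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\def\RR{\mathbb R}
\def\Ex{\mathbb E}
\def\X{\mathcal X}
\def\V{\mathcal V}
\def\wt{\widetilde}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\bf\Large Recentred Lazy Gradient Descent is Optimal with Hints\\ on Uniformly Convex Domains
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We prove that online linear optimisation with directional hints has regret $O(N^{(q-2)/(2q-2)})$ on every $q$-uniformly convex domain with $q>2$, and that this is optimal on $\ell_q$ balls. The previous exponent was twice as large and gave no improvement on $\sqrt N$ for $q\ge3$. This settles a conjecture of Dekel, Flajolet, Haghtalab and Jaillet. The same rate is optimal without hints, against opponents whose cumulative cost vector grows linearly. The algorithm is Lazy Gradient Descent with its base point moved from time to time to the current leader. It needs neither the curvature nor the quality of the hints as a parameter, and it has $O(\sqrt N)$ regret against every opponent. For an arbitrary compact convex domain our upper and lower bounds agree to within a factor $O(\log\log N)$, independent of dimension.
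\end{abstract}

\section{Introduction}

Suppose that before each turn of an online linear problem we receive a hint, meaning a vector positively correlated with the coming cost vector. \c{}\cite{Dekel} showed that the value of a hint depends on the shape of the domain. On a strongly convex domain the regret drops to $O(\log N)$, while on a polytope it remains $\Omega(\sqrt N)$. For the $q$-uniformly convex domains in between they obtained the exponent $\frac{q-2}{q-1}$. This reaches $1/2$ already at $q=3$. They conjectured that it is not optimal, and that the true rate approaches $\sqrt N$ only as $q\to\infty$.

In this paper we prove the conjecture and show the optimal exponent is $\frac{q-2}{2q-2}$. For example the minimax regret on the $\ell_4$ ball has order $N^{1/3}$. More generally we find the minimax regret of every compact convex domain up to a $\log\log N$ factor. In particular hints give $o(\sqrt N)$ regret exactly when the domain is strictly convex.

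Our starting point is the analysis by \cite{AL} of Lazy Gradient Descent against i.i.d costs on a polytope. They follow the unprojected action through the normal cones of the domain. After rescaling, it is a point distance $\Omega(n)$ along a ray plus a perturbation of size $O(\sqrt n)$. Eventually a ball of that size meets only the normal cones of optimal points, and the action snaps to the optimal face.

We use the same ball against an adversary and on a curved domain. The ball now meets many normal cones, but the points they belong to form a small set. The difficulty is that an adversary can leave the ball in $O(\sqrt n)$ turns, and can do so repeatedly. We show that if Gradient Descent is recentred when this happens, then these departures cost us nothing. Thus the regret depends on the diameter of the small set in place of the diameter of the domain. Hints are handled by adding one coordinate, along which they push the cumulative cost out at linear speed.

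\subsection{Related Work}

\cite{Imperfect} give dimension-free algorithms for hints on unit balls of uniformly convex norms, and allow some hints to be bad. Their exponent is again $\frac{q-2}{q-1}$. They match it with a lower bound in which costs are measured in the dual norm and the dimension grows with $N$. That bound says nothing about the rate on a fixed domain. We borrow their idea of stepping against the hint by an amount that is a concave function of the position.

A parallel line of work has no hints, and assumes the sum of the first $n$ cost vectors has length $\Omega(n)$. Under this {\it growth condition} \cite{Huang} show Follow-the-Leader (FTL) has $O(\log N)$ regret on strongly convex domains. \cite{Kerdreux} extend this to $q$-uniformly convex domains, once more with exponent $\frac{q-2}{q-1}$. To our knowledge this is the best known exponent against an adversary in either model.

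The exponent $\frac{q-2}{2q-2}$ is known in other settings. \cite{TI} obtain it, with logarithmic factors, on uniformly convex domains against stochastic costs. Their argument relies on a fixed expected cost, which neither of our models provides. It is also the rate associated with uniformly convex cost functions (\cite{ST,JN}).

Several of our tools have precedents. Restarting in a neighbourhood of the right size is used by \cite{JN}, and localisation over blocks of turns by \cite{RSS}. Tuning the step size from the algorithm's own losses is in the spirit of AdaHedge (\cite{FlipFlop}). The negative term that pays for our restarts is the slack in the Be-the-Leader inequality; see \cite{McMahan}. Our measure of how far a minimiser moves under a linear perturbation resembles the modulus of \cite{Local} for stochastic optimisation. Lower bounds from an opponent with a random mean are standard and appear in \cite{Huang}.

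\subsection{Summary and Contribution}

Section 2 proves a regret bound, Theorem \ref{local}, that holds for every sequence of cost vectors. Theorem \ref{growth} specialises it to the growth condition. Section 3 gets the same bound with hints (Theorem \ref{hints}). Section 4 gives a lower bound for both models on every domain (Theorem \ref{lower}).

Section 5 evaluates the bounds. Theorem \ref{rate} is the optimal rate on uniformly convex domains, and Table 1 compares it with earlier results. Section 6 discusses computation and what remains open.

\section*{Terminology and Problem Setup}

The domain $\X\subset\RR^d$ is compact and convex, with $d\ge2$ and diameter $D>0$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\X$ for the projection. The letters $c,C$ denote positive absolute constants, and $C_q$ depends only on $q$.

On turn $n$ we select $x_n\in\X$ and then see a cost vector $b_n$ with $\|b_n\|\le1$. Define
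\[
S_n=\sum_{i=1}^n b_i,\qquad Q_n=\sum_{i=1}^n\|b_i\|^2,\qquad \sigma(S)=\min_{x\in\X}S\cdot x,\qquad R_n=\sum_{i=1}^n b_i\cdot x_i-\sigma(S_n).
\]
Thus $R_n$ is the regret after $n$ turns. A {\it leader} for $S\in\RR^d$ is a point $v\in\X$ with $S\cdot v=\sigma(S)$. Equivalently $-S$ is in the normal cone to $\X$ at $v$.

In the model with hints we see a vector $h_n$ with $\|h_n\|\le1$ before selecting $x_n$. For $\alpha\in(0,1/2]$ and $\beta\ge0$ we consider the two conditions
\begin{align}
\|S_n\|&\ge\alpha Q_n-\beta\qquad\text{for all }n\le N,\tag{G}\\
\textstyle\sum_{i=1}^n h_i\cdot b_i&\ge\alpha Q_n-\beta\qquad\text{for all }n\le N.\tag{H}
\end{align}
The usual growth condition $\|S_n\|\ge\alpha n$ implies (G) with $\beta=0$. The usual hint condition $h_n\cdot b_n\ge\alpha\|b_n\|$ implies (H) with $\beta=0$. If the hint condition fails on $B$ turns then (H) holds with $\beta=2B$.

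For $q\ge2$ and $\mu>0$ we call $\X$ {\it $(\mu,q)$-uniformly convex} if for all $x,y\in\X$ it contains the ball of radius $\mu\|x-y\|^q$ about $\frac{x+y}2$. For the unit ball of a norm this is the usual notion, up to the value of $\mu$.

\subsection*{Recentred Lazy Gradient Descent}

We need the standard bound for Lazy Gradient Descent with a fixed step size. A proof is in Appendix D.

\begin{theorem}\label{worst}
Let $v\in\X$ and $\eta>0$, and let $x_n=\Pi_\X(v-\eta S_{n-1})$. For all $m$ and $u\in\X$ we have
\[
\sum_{n=1}^m b_n\cdot(x_n-u)\le\frac{\|u-v\|^2}{2\eta}+\frac{\eta Q_m}2.
\]
\end{theorem}

We say turn $n$ is in {\it era} $j\in\{0,1,\ldots\}$ if $2^j\le1+Q_{n-1}<2^{j+1}$, and we write $s_j=2^{(j+1)/2}$. Since $\|b_n\|\le1$ the eras met by turn $N$ have $2^j\le N$. Moreover
\begin{equation}\label{era}
\sum_{n\text{ in era }j}\|b_n\|^2\le2^j+1\le s_j^2,\qquad\qquad Q_{n-1}\ge2^j-1\ge\frac{s_j^2}4\quad\text{for $n$ in era $j\ge1$}.
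\end{equation}
Algorithm 1 keeps an anchor time $a$ and a radius $r$. It runs Lazy Gradient Descent from the leader $v_a$ until the current leader is more than distance $r$ away.

\begin{algorithm}[h]
\caption{Recentred Lazy Gradient Descent}
\DontPrintSemicolon
\KwData{Domain $\X$.}
\For{$n=1,2,\ldots$}{
let $v_{n-1}$ be any leader for $S_{n-1}$, and let $j$ be the era of turn $n$\;
\uIf{$n$ is the first turn of its era}{set $r=0$ and $a=n-1$\;}
\ElseIf{$\|v_{n-1}-v_a\|>r$}{increase $r$ by $\max\{R_{n-1}-R_a,0\}/s_j$, then set $a=n-1$\;}
$y_n=v_a-\dfrac r{s_j}(S_{n-1}-S_a)$\;
select $x_n=\Pi_\X(y_n)$ and receive $b_n$\;
}
\end{algorithm}

\section{Recentred Lazy Gradient Descent on Convex Domains}

Our bounds use two quantities that describe the normal cones of the domain.

\begin{definition}
The {\it spread} $\rho(S,s)$ is the diameter of the set of points whose normal cone meets the closed ball of radius $s$ about $-S$. These are the leaders for the vectors $S'$ with $\|S'-S\|\le s$.

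The {\it modulus} $\omega(\theta)$ is the largest distance between leaders for two unit vectors at angle at most $\theta$. The maximum is attained by compactness. We write
\[
\Psi(n)=\sqrt n\;\omega\Big(\frac1{\alpha\sqrt n}\Big),\qquad\qquad U_N=\sum_{j\ge0\,:\,2^j\le N}\Psi(2^j).
\]
\end{definition}

\begin{theorem}\label{local}
Let $b_1,\ldots,b_N$ be any cost vectors. For each era $j$ met by turn $N$ let $\rho_j$ be the maximum of $\rho(S_{n-1},4s_j)$ over the turns $n\le N$ of that era. Then Algorithm 1 has
\[
R_N\le11\sum_j s_j\rho_j.
\]
In particular $R_N\le54D\sqrt N$.
\end{theorem}

\begin{theorem}\label{growth}
Under condition (G) Algorithm 1 has $R_N\le C\big(U_N+D\sqrt{\beta/\alpha}\,\big)$.
\end{theorem}

We use two geometric lemmas, both proved in Appendix C. The first says the cost rises steeply once we move further from the leader than twice the spread.

\begin{lemma}\label{steep}
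Let $v$ be a leader for $S$ and let $s>0$. If $x\in\X$ has $\|x-v\|>2\rho(S,2s)$ then $S\cdot(x-v)>s\|x-v\|$.
\end{lemma}

\begin{lemma}\label{modulus}
The modulus is nondecreasing and has the following properties.
\begin{itemize}
\item[(a)] $\omega(\theta)=D$ for $\theta\ge\pi$.
\item[(b)] $\omega(k\theta)\le\lceil k\rceil\,\omega(\theta)$ for all $k,\theta>0$.
\item[(c)] $\rho(S,s)\le\omega(\pi s/\|S\|)$ for all $S\ne0$.
\end{itemize}
\end{lemma}

\subsection*{Proof Outline}

Fix an era $j$. A {\it block} is a maximal run of turns $a+1,\ldots,m\le N$ with the same anchor $a$. The radius $r$ is constant on a block, and Theorem \ref{worst} bounds our regret on the block by $rs_j$ against every point within distance $r$ of $v_a$.

Suppose the block ends because the leader moves further than $r$. If $r$ exceeds twice the spread, Lemma \ref{steep} says that each point at distance $r$ was worse than $v_a$ by $2rs_j$ over the first $a$ turns. The best action in hindsight has to pay for those turns too. This more than cancels what we lost, so the regret does not increase over the block. Hence the radius stops growing once it has the order of the spread, and the number of blocks does not matter.

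To make this precise write $G_n(u)=S_n\cdot u-\sigma(S_n)$, which is nonnegative on $\X$. The definition of regret gives for each $u\in\X$ the identity
\begin{equation}\label{identity}
R_m-R_a=\sum_{n=a+1}^m b_n\cdot(x_n-u)-G_a(u)+G_m(u).
\end{equation}

\begin{lemma}\label{block}
Each block $a+1,\ldots,m$ of era $j$ with radius $r$ has $R_m-R_a\le rs_j+\rho_j$. If moreover $\|v_m-v_a\|>r>2\rho_j$ then $R_m-R_a\le0$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{worst} to the turns of the block with $\eta=r/s_j$, and use \eqref{era}. This gives
\begin{equation}\label{inside}
\sum_{n=a+1}^m b_n\cdot(x_n-u)\le rs_j\qquad\text{for all $u\in\X$ with }\|u-v_a\|\le r.
\end{equation}
For $r=0$ this also holds, since then $x_n=u=v_a$.

If $\|v_m-v_a\|\le r$ take $u=v_m$ in \eqref{identity}. Then $G_m(u)=0$ and so $R_m-R_a\le rs_j$.

Now suppose $\|v_m-v_a\|>r$. Since turn $m$ has anchor $a$ we have $\|v_{m-1}-v_a\|\le r$. Hence some $u$ on the segment from $v_{m-1}$ to $v_m$ has $\|u-v_a\|=r$. The function $G_m$ is affine and vanishes at $v_m$. Also $S_{m-1}\cdot(v_{m-1}-v_m)\le0$. Therefore
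\[
G_m(u)\le G_m(v_{m-1})=S_m\cdot(v_{m-1}-v_m)\le b_m\cdot(v_{m-1}-v_m)\le\|v_{m-1}-v_m\|\le\rho(S_{m-1},1)\le\rho_j.
\]
Combine this with \eqref{identity} and \eqref{inside} to get $R_m-R_a\le rs_j+\rho_j-G_a(u)$. This proves the first claim.

Turn $a+1$ is in era $j$, so $\rho(S_a,4s_j)\le\rho_j$. If $r>2\rho_j$ then Lemma \ref{steep} with $s=2s_j$ gives $G_a(u)>2rs_j$. Hence $R_m-R_a\le\rho_j-rs_j\le0$.
\end{proof}

Next we add up the blocks.

\begin{lemma}\label{oneera}
The regret increases by at most $11s_j\rho_j$ over the turns $n\le N$ of era $j$.
\end{lemma}

\begin{proof}
Every block of the era except the last ends with $\|v_m-v_a\|>r$. By Lemma \ref{block} the radius can then increase only if $r\le2\rho_j$, and it increases by at most $r+\rho_j/s_j\le3\rho_j$. The radius starts at zero, so every block of the era has radius at most $5\rho_j$.

By the update rule, the sum of $R_m-R_a$ over all blocks but the last is at most $s_j$ times the radius of the last block. This is at most $5s_j\rho_j$. By Lemma \ref{block} the last block adds at most $5s_j\rho_j+\rho_j\le6s_j\rho_j$.
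\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Sum Lemma \ref{oneera} over the eras. For the second bound use $\rho_j\le D$ and $\sum_js_j\le\sqrt{2N}/(1-2^{-1/2})\le4.9\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
First consider an era $j\ge1$ with $\alpha s_j^2\ge8\beta$. By (G) and \eqref{era} each of its turns has $\|S_{n-1}\|\ge\alpha s_j^2/8$. Lemma \ref{modulus}(c) and (b) give
\[
s_j\rho_j\le s_j\,\omega\Big(\frac{32\pi}{\alpha s_j}\Big)\le C\,\Psi(2^j).
\]
For era $0$ we have $s_0\rho_0\le\sqrt2D\le C\Psi(1)$, because $\Psi(1)\ge\omega(2)\ge D/2$ by Lemma \ref{modulus}(a) and (b). The remaining eras have $s_j<\sqrt{8\beta/\alpha}$ and $\rho_j\le D$. The $s_j$ are geometric, so these eras contribute at most $CD\sqrt{\beta/\alpha}$. Now apply Theorem \ref{local}.
\end{proof}

\section{Hints}

Condition (H) says nothing about the length of $S_n$. We turn it into growth along a new coordinate. Define the {\it depth} and {\it height} of $z\in\X$ by
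\[
p(z)=\min_{\|u\|=1}\big(u\cdot z-\sigma(u)\big),\qquad\qquad H(z)=\phi(p(z))\quad\text{where}\quad\phi(t)=t-\frac{t^2}{2D}.
\]
The depth is the radius of the largest ball about $z$ contained in $\X$. It is concave and $1$-Lipschitz with values in $[0,D/2]$. On that interval $\phi$ is concave with slope in $[1/2,1]$. Hence $H$ is concave and $1$-Lipschitz with $0\le H\le p$. It follows the {\it dome}
\[
\wt\X=\{(z,y)\in\X\times\RR:0\le y\le H(z)\}
\]
is compact and convex with diameter at most $2D$. A point $(z,y)$ of the dome tells us to start at $z$ and subtract $y$ times the hint. The result is in $\X$ because $y\le p(z)$.

\begin{algorithm}[h]
\caption{Recentred Lazy Gradient Descent with Hints}
\DontPrintSemicolon
\KwData{Domain $\X$. A copy of Algorithm 1 with domain $\wt\X$.}
\For{$n=1,2,\ldots$}{
receive the hint $h_n$ and the action $(z_n,y_n)$ of the copy\;
select $x_n=z_n-y_nh_n$ and receive $b_n$\;
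give the copy the cost vector $\wt b_n=(b_n,-h_n\cdot b_n)/\sqrt2$\;
}
\end{algorithm}

\begin{theorem}\label{hints}
Algorithm 2 has $R_N\le CD\sqrt N$ for all costs and hints. Under condition (H) it has
\[
R_N\le C\big(U_N+D\sqrt{\beta/\alpha}\,\big).
\]
\end{theorem}

The main step is to bound the spread $\wt\rho$ of the dome by the modulus $\omega$ of the original domain.

\begin{lemma}\label{dome}
Suppose $\wt S\in\RR^{d+1}$ has last coordinate $-A<0$. Then $\wt\rho(\wt S,s)\le12\,\omega(48\pi s/A)$ for all $s>0$.
\end{lemma}

\begin{proof}
Write $\theta=3s/A$, so the claimed bound is $12\,\omega(16\pi\theta)$. If $16\theta\ge1$ this equals $12D$ and there is nothing to prove. Assume $16\theta<1$.

Let $w,w'$ be leaders in $\wt\X$ for vectors $T,T'$ within distance $s$ of $\wt S$. The last coordinates of $T$ and $T'$ are at most $-A/2$. Hence $w=(x,H(x))$ and $w'=(x',H(x'))$ for some $x,x'\in\X$. Write $\ell=\|x-x'\|$. Then $\|w-w'\|\le3\ell/2$ and it is enough to show $\ell\le8\,\omega(16\pi\theta)$.

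Define
\[
m=\frac{x+x'}2,\qquad \bar p=\frac{p(x)+p(x')}2,\qquad \delta=H(m)-\frac{H(x)+H(x')}2\ge0.
\]
The point $\frac{w+w'}2+(0,\delta)$ is in the dome. Compare it with the two leaders to get $T\cdot(w'-w)\ge A\delta$ and $T'\cdot(w-w')\ge A\delta$. Add these to see $2A\delta\le2s\|w-w'\|\le3s\ell$. Thus $\delta\le\theta\ell/2$. On the other hand $p(m)\ge\bar p$, and the formula for $\phi$ gives
\[
\delta=\phi(p(m))-\phi(\bar p)+\frac{(p(x)-p(x'))^2}{8D}\ge\frac{p(m)-\bar p}2+\frac{(p(x)-p(x'))^2}{8D}.
\]
Both terms on the right are nonnegative. We conclude
\begin{equation}\label{two}
p(m)-\bar p\le\theta\ell,\qquad\qquad(p(x)-p(x'))^2\le4D\theta\ell.
\end{equation}

First suppose $\ell\le16D\theta$. Lemma \ref{modulus} gives $D=\omega(\pi)\le\lceil\frac1{16\theta}\rceil\omega(16\pi\theta)\le\frac1{8\theta}\omega(16\pi\theta)$. Hence $\ell\le2\,\omega(16\pi\theta)$.

Now suppose $\ell>16D\theta$. Then \eqref{two} gives $|p(x)-p(x')|\le\ell/2$. Let the unit vector $u$ attain the minimum in the definition of $p(m)$, and let $v\in\X$ be a leader for $u$. The points
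\[
z=x-p(x)u,\qquad\qquad z'=x'-p(x')u
\]
are in $\X$ and have $\|z-z'\|\ge\ell/2$. By \eqref{two} we have
\[
u\cdot(z-v)+u\cdot(z'-v)=2(p(m)-\bar p)\le2\theta\ell,
\]
and both terms on the left are nonnegative. One of the two points, say $z$, has $\|z-v\|\ge\ell/4$. For that point $u\cdot(z-v)\le8\theta\|z-v\|$. Lemmas \ref{steep} and \ref{modulus}(c) then give
\[
\ell/4\le\|z-v\|\le2\rho(u,16\theta)\le2\,\omega(16\pi\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{hints}]
Use tildes for the quantities of the copy. We have $b_n\cdot x_n=\sqrt2\,\wt b_n\cdot(z_n,y_n)$. For $x\in\X$ we have $(x,0)\in\wt\X$ and $b_n\cdot x=\sqrt2\,\wt b_n\cdot(x,0)$. Hence $R_N\le\sqrt2\,\wt R_N$. Since $\|\wt b_n\|\le\|b_n\|\le1$, Theorem \ref{local} applies to the copy and gives the first claim.

Under (H) the last coordinate $-A_n$ of $\wt S_n$ satisfies $\sqrt2A_n\ge\alpha Q_n-\beta\ge\alpha\wt Q_n-\beta$. Consider an era $j\ge1$ of the copy with $\alpha s_j^2\ge8\beta$. By \eqref{era} each of its turns has $A_{n-1}\ge\alpha s_j^2/12$. Lemmas \ref{dome} and \ref{modulus}(b) give
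\[
s_j\wt\rho_j\le12s_j\,\omega\Big(\frac{2304\pi}{\alpha s_j}\Big)\le C\,\Psi(2^j).
\]
The other eras are bounded as in the proof of Theorem \ref{growth}, using $\wt\rho_j\le2D$.
\end{proof}

\section{Lower Bounds}

The next theorem shows that $U_N$ is nearly the right quantity for every domain.

\begin{theorem}\label{lower}
Fix $\X$, $N$ and $\alpha\in(0,1/2]$. For each algorithm, possibly randomised, there are a unit vector $u$ and cost vectors with all $u\cdot b_n=\alpha$ such that, given the hints $h_n=u$, the algorithm has
\[
\Ex[R_N]\ge cL_N\qquad\text{where}\qquad L_N=\max_{1\le n\le N}\Psi(n)\log\frac{eN}n.
\]
Moreover $U_N\le CL_N\log\log(16N)$.
\end{theorem}

These costs satisfy both $h_n\cdot b_n\ge\alpha\|b_n\|$ and $\|S_n\|\ge\alpha n$. Hence the lower bound applies to the usual form of each model. We need the following estimate, proved in Appendix B.

\begin{lemma}\label{test}
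Let $n\ge1$ and $\tau=1/(4\sqrt n)$. Draw $\lambda$ uniformly from $[-2\tau,2\tau]$, and then draw i.i.d signs $\varepsilon_1,\varepsilon_2,\ldots$ with mean $\lambda$. Write $\lambda_t=\Ex[\lambda\mid\varepsilon_1,\ldots,\varepsilon_{t-1}]$. For $|k|\le\tau$ we have
\[
\Ex|\lambda-k|-\Ex|\lambda_t-k|\ge\frac{\sqrt n}{32\max\{t,n\}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
Let the integer $n$ attain the maximum in $L_N$. Take $\tau$ as in Lemma \ref{test} and $\theta=\min\{\frac\tau{8\alpha},\frac12\}$. Lemma \ref{modulus} shows $\ell=\omega(\theta)$ is positive and $\ell\sqrt n\ge\Psi(n)/32$.

Choose leaders $v,v'$ for unit vectors $u,u'$ at angle at most $\theta$, with $\|v'-v\|=\ell$. The unit vector $w_0=(v'-v)/\ell$ has $0\le u\cdot w_0\le(u-u')\cdot w_0\le\theta$. Let $w=w_0-(u\cdot w_0)u$. Then
\[
\|w\|\le1,\qquad u\cdot w=0,\qquad w\cdot(v'-v)\ge(1-\theta^2)\ell\ge3\ell/4.
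\]
With the signs from Lemma \ref{test} define $b_t=\alpha u+\varepsilon_tw/2$. These have $\|b_t\|\le1$ and $u\cdot b_t=\alpha$.

Consider the concave Lipschitz function $g(y)=\sigma(\alpha u+yw/2)$. Given the past, the mean of $b_t$ is $\alpha u+\lambda_tw/2$. So the expected cost on turn $t$ is at least $\Ex g(\lambda_t)$. Comparing with a leader for $\alpha u+\lambda w/2$ shows $\Ex\sigma(S_N)\le N\,\Ex g(\lambda)$. Therefore
\begin{equation}\label{bayes}
\Ex[R_N]\ge\sum_{t=1}^N\big(\Ex g(\lambda_t)-\Ex g(\lambda)\big).
\end{equation}
On $[-2\tau,2\tau]$ we can write $g(y)$ as an affine function minus $\frac12\int|y-k|\,\nu(dk)$. Here $\nu$ is the finite nonnegative measure $-g''$ restricted to that interval. We have $g(0)=\alpha u\cdot v$. Bound $g(\tau)$ from above using the point $v$, and $g(-\tau)$ using $v'$. This gives
\[
\tau\,\nu([-\tau,\tau])\ge\int(\tau-|k|)_+\,\nu(dk)=2g(0)-g(\tau)-g(-\tau)\ge\frac\tau2\,w\cdot(v'-v)-\alpha u\cdot(v'-v)\ge\frac{3\tau\ell}8-\alpha\theta\ell\ge\frac{\tau\ell}4.
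\]
Hence $\nu([-\tau,\tau])\ge\ell/4$. The affine part of $g$ cancels in \eqref{bayes} because $\Ex\lambda_t=\Ex\lambda$. By Jensen's inequality $\Ex|\lambda-k|\ge\Ex|\lambda_t-k|$ for every $k$. Thus Lemma \ref{test} gives
\[
\Ex[R_N]\ge\sum_{t=1}^N\frac12\cdot\frac\ell4\cdot\frac{\sqrt n}{32\max\{t,n\}}\ge\frac{\ell\sqrt n}{256}\Big(1+\log\frac{N+1}{n+1}\Big)\ge c\,\Psi(n)\log\frac{eN}n.
\]
Some fixed sequence of signs gives at least this expected regret.

For the last claim let $J=\lfloor\log_2N\rfloor$. By definition of $L_N$ we have $\Psi(2^j)\le L_N/(1+(J-j)\log2)$. Sum over $j=0,\ldots,J$.
\end{proof}

\section{Examples}

We now evaluate the bounds. The moduli used here are computed in Appendix A.

\begin{theorem}\label{rate}
Consider either model with $\beta=0$.
\begin{itemize}
\item[(a)] If $\X$ is $(\mu,q)$-uniformly convex with $q>2$ then our algorithms have
\[
R_N\le C_q\,(\alpha\mu)^{-\frac1{q-1}}\,N^{\frac{q-2}{2q-2}}.
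\]
For $q=2$ they have $R_N\le C\log(2N)/(\alpha\mu)$.
\item[(b)] Let $\X$ be the $\ell_q$ unit ball in $\RR^d$ with $q>2$, and let $\alpha^2N\ge d^{1-2/q}$. Up to factors depending only on $q$, the minimax regret is $\alpha^{-\frac1{q-1}}(dN)^{\frac{q-2}{2q-2}}$.
\item[(c)] For fixed $\X$ and $\alpha$ the minimax regret is $o(\sqrt N)$ if and only if $\X$ is strictly convex, meaning each nonzero vector has a unique leader.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Example 1 gives $\Psi(n)\le(4\alpha\mu)^{-1/(q-1)}n^{(q-2)/(2q-2)}$. Sum over $n=2^j\le N$ and apply Theorems \ref{growth} and \ref{hints}.

(b) The upper bound is part (a) with the value of $\mu$ from Example 2. The lower bound is Theorem \ref{lower}, using $L_N\ge\Psi(N)$ and the lower bound on $\omega$ from Example 2.

(c) By compactness $\omega(\theta)\to\omega(0)$ as $\theta\to0$, and strict convexity means $\omega(0)=0$. In that case $\Psi(n)=o(\sqrt n)$ and so $U_N=o(\sqrt N)$. Otherwise $L_N\ge\omega(0)\sqrt N$.
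\end{proof}

\begin{table}[h]
\centering\def\arraystretch{1.4}
\begin{tabular}{l|c|c|c}
Domain & Modulus as $\theta\to0$ & Previous power of $N$ & Minimax regret\\\hline
$\ell_2$ ball & $\theta$ & $0$ & $\log N$\\
$\ell_3$ ball & $\theta^{1/2}$ & $1/2$ & $N^{1/4}$\\
$\ell_4$ ball & $\theta^{1/3}$ & $1/2$ & $N^{1/3}$\\
$\ell_q$ ball, $q>2$ & $\theta^{1/(q-1)}$ & $\min\big\{\frac{q-2}{q-1},\frac12\big\}$ & $N^{(q-2)/(2q-2)}$\\
Polytope & $1$ & $1/2$ & $\sqrt N$\\\hline
\end{tabular}
\caption{Order bounds with hints or under the growth condition, for fixed $d$ and $\alpha$. The first and last rows were already known.}
\end{table}

\subsection{Discussion}

{\bf Follow-the-Leader.} The earlier exponent for FTL cannot be improved by a better analysis. Take the planar $\ell_q$ ball and costs with $S_n=(\alpha n,(-1)^n/4)$. The regret of FTL is $\sum_nG_n(v_{n-1})$. For $n\ge2$ the second coordinate of $v_{n-1}$ has size at least $(4n)^{-1/(q-1)}$, by the formula in Example 2. Changing its sign lowers the cost under $S_n$ by half that size. So the regret is $\Omega(N^{(q-2)/(q-1)})$.

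\medskip\noindent{\bf Bad hints.} By Theorem \ref{hints}, allowing $B$ arbitrary hints adds $O(D\sqrt{B/\alpha})$ to the bound. The algorithm does not need to know $B$.

\medskip\noindent{\bf I.i.d costs.} Suppose the costs are i.i.d with mean $\bar b\ne0$. Put $u=\bar b/\|\bar b\|$ and $\alpha=\|\bar b\|/2$. Then (G) holds with the random value $\beta=\sup_{n\ge0}(\alpha n-u\cdot S_n)$. By Hoeffding's lemma $\exp(2\alpha(\alpha n-u\cdot S_n))$ is a supermartingale. Hence $P(\beta>t)\le e^{-2\alpha t}$ and $\Ex\beta\le1/(2\alpha)$. Theorem \ref{growth} gives $\Ex[R_N]\le C(U_N+D/\alpha)$. For linear costs and $q>2$ this recovers the exponent of \cite{TI} without logarithmic factors.

\medskip\noindent{\bf Polytopes.} The modulus of a polytope does not tend to zero, but its spread can still be small. In that case Theorem \ref{local} gives an adversarial form of the snapping in \cite{AL}.

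\begin{theorem}
Let $\X$ be a polytope and let $\V_0$ be a nonempty set of vertices with diameter $D_0$. Suppose $\Delta>0$ and every other vertex has $G_n(v)\ge\Delta n-\beta$ for all $n\le N$. Then Algorithm 1 has
\[
R_N\le C\Big(D_0\sqrt N+D+\frac{D^2}\Delta+D\sqrt{\beta/\Delta}\Big).
\]
\end{theorem}

\begin{proof}
A vertex that is a leader for some $S'$ with $\|S'-S_n\|\le s$ has $G_n(v)\le sD$. Every leader for $S'$ is a convex combination of such vertices. By \eqref{era} each turn $n$ of era $j\ge1$ has $n-1\ge s_j^2/4$. Hence $\rho_j\le D_0$ whenever $j\ge1$ and $\Delta s_j^2/4-\beta>4s_jD$. The latter holds once $s_j>\max\{32D/\Delta,\sqrt{8\beta/\Delta}\}$. Use $\rho_j\le D$ for the other eras and apply Theorem \ref{local}.
\end{proof}

\section{Computational Cost}

Algorithm 1 stores $O(d)$ numbers and uses one projection and one linear minimisation per turn. It never computes the spread or the modulus.

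Algorithm 2 needs the same two operations on the dome. They involve the depth, which can be hard to compute. We can avoid it at a price in the bound. Suppose $\X$ contains the ball of radius $r_0$ about the origin. Write $\|\cdot\|_\X$ for its gauge and $\kappa=D/r_0$. Replace the depth with
\[
p(z)=r_0(1-\|z\|_\X)=\min_{\|u\|=1}\frac{r_0}{|\sigma(u)|}\big(u\cdot z-\sigma(u)\big).
\]
This is concave, $1$-Lipschitz and at most the true depth, so the construction and \eqref{two} remain valid. In the last step of Lemma \ref{dome} use the points $z=x+p(x)v/r_0$ and $z'=x'+p(x')v/r_0$, which have gauge at most $1$. They satisfy
\[
\|z-z'\|\ge\ell-\kappa|p(x)-p(x')|,\qquad\qquad u\cdot(z-v)+u\cdot(z'-v)\le2\kappa(p(m)-\bar p).
\]
So the proof goes through with $\kappa^2\theta$ in place of $\theta$. By Lemma \ref{modulus}(b), Theorem \ref{hints} then holds with $U_N$ multiplied by $\kappa^2$.

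\subsection{Open Problems}

For a general domain a factor $\log\log N$ remains between $U_N$ and $L_N$. The modulus records how flat the boundary is at each scale, but not whether the flat pieces at different scales are nested. We do not know whether it determines the minimax regret up to a constant.

Our analysis is also Euclidean. When costs and hints are measured in another norm, the rates in $N$ for a fixed domain are unchanged by equivalence of norms. We have not determined the best dependence on dimension in that setting.

\section*{Appendix A: Moduli of the Examples}

{\bf Example 1.} A $(\mu,q)$-uniformly convex domain has $\omega(\theta)\le(\theta/4\mu)^{1/(q-1)}$. To see this let $v,v'$ be leaders for unit vectors $u,u'$ at angle at most $\theta$, and write $\ell=\|v-v'\|$. The point $\frac{v+v'}2-\mu\ell^qu$ is in $\X$. Hence $u\cdot(v'-v)\ge2\mu\ell^q$, and likewise $u'\cdot(v-v')\ge2\mu\ell^q$. Add these to get $4\mu\ell^q\le\|u-u'\|\,\ell\le\theta\ell$.

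\medskip\noindent{\bf Example 2.} Let $\X$ be the $\ell_q$ unit ball with $q\ge2$. For $x,y\in\X$ Clarkson's inequality says $\|\frac{x+y}2\|_q^q+\|\frac{x-y}2\|_q^q\le1$. Hence $\|\frac{x+y}2\|_q\le1-\|x-y\|_q^q/(q2^q)$. Since $d^{1/q-1/2}\|z\|\le\|z\|_q\le\|z\|$ the ball is $(\mu,q)$-uniformly convex with
\[
\mu=\frac{d^{1-q/2}}{q2^q}.
\]
For a lower bound on the modulus let $q'=q/(q-1)$. By the equality case of H\"older's inequality, the leader for $S\ne0$ has coordinates
\[
v(i)=-\mathrm{sign}(S(i))\Big(\frac{|S(i)|}{\|S\|_{q'}}\Big)^{1/(q-1)}.
\]
Let $0<\theta\le d^{1/q-1/2}$. Take $u=(1,0,\ldots,0)$ and $u'=\big(\cos\theta,\frac{\sin\theta}{\sqrt{d-1}},\ldots,\frac{\sin\theta}{\sqrt{d-1}}\big)$. Then $\|u'\|_{q'}\le1+\theta d^{1/2-1/q}\le2$ and $\sin\theta\ge\theta/2$. Compare the last $d-1$ coordinates of the two leaders to get
\[
\omega(\theta)\ge\sqrt{d-1}\Big(\frac\theta{4\sqrt{d-1}}\Big)^{\frac1{q-1}}=(d-1)^{\frac{q-2}{2q-2}}\Big(\frac\theta4\Big)^{\frac1{q-1}}.
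\]

\noindent{\bf Example 3.} The Euclidean unit ball has $\omega(\theta)=2\sin(\theta/2)$ for $\theta\le\pi$. So $\Psi(n)$ has order $\min\{\sqrt n,1/\alpha\}$. For $N\ge\alpha^{-2}$ it follows $U_N$ and $L_N$ both have order $\alpha^{-1}\log(e\alpha^2N)$.

\section*{Appendix B: Probability}

\begin{proof}[Proof of Lemma \ref{test}]
Write $P_y$ for the law of $(\varepsilon_1,\ldots,\varepsilon_{t-1})$ when $\lambda=y$. For each outcome $\xi$ define
\[
I_+(\xi)=\frac1{4\tau}\int_k^{2\tau}(y-k)P_y(\xi)\,dy,\qquad\qquad I_-(\xi)=\frac1{4\tau}\int_{-2\tau}^k(k-y)P_y(\xi)\,dy.
\]
Then $\Ex|\lambda-k|=\sum_\xi(I_++I_-)$ and $\Ex|\lambda_t-k|=\sum_\xi|I_+-I_-|$. Let $z_0=1/(4\sqrt{\max\{t,n\}})$, which is at most $\tau$. We get
\[
\Ex|\lambda-k|-\Ex|\lambda_t-k|=2\sum_\xi\min\{I_+(\xi),I_-(\xi)\}\ge\frac1{2\tau}\int_0^{z_0}z\sum_\xi\min\{P_{k+z}(\xi),P_{k-z}(\xi)\}\,dz.
\]
Under the means $k\pm z$ the probabilities of a positive sign differ by $z$ and lie in $[1/4,3/4]$. So the Kullback--Leibler divergence for one sign is at most the $\chi^2$ divergence, which is at most $16z^2/3$. By Pinsker's inequality the total variation distance between $P_{k+z}$ and $P_{k-z}$ is at most $\sqrt{8tz^2/3}\le1/2$. Hence the inner sum is at least $1/2$, and the right-hand side is at least
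\[
\frac{z_0^2}{8\tau}=\frac{\sqrt n}{32\max\{t,n\}}.\qedhere
\]
\end{proof}

\section*{Appendix C: Convex Geometry}

\begin{proof}[Proof of Lemma \ref{steep}]
We prove the contrapositive. Suppose $x\ne v$ and $S\cdot(x-v)\le s\|x-v\|$. Let $w=(x-v)/\|x-v\|$ and let $v'$ be a leader for $S-2sw$. Then
\[
(S-2sw)\cdot(v'-v)\le(S-2sw)\cdot(x-v)\le-s\|x-v\|.
\]
Since $S\cdot(v'-v)\ge0$ this gives $\|x-v\|\le2w\cdot(v'-v)\le2\|v'-v\|\le2\rho(S,2s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{modulus}]
Monotonicity is immediate from the definition.

(a) If $v,v'\in\X$ have $\|v-v'\|=D$ then they are leaders for $(v'-v)/D$ and $(v-v')/D$ respectively.

(b) Let $v,v'$ be leaders for unit vectors at angle at most $k\theta$. Since $d\ge2$ we can join those vectors by an arc of a great circle of length at most $k\theta$. Cut the arc into $\lceil k\rceil$ equal pieces, choose a leader for each cut point, and use the triangle inequality.

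(c) For $s\ge\|S\|$ this follows from (a). Otherwise each $S'$ with $\|S'-S\|\le s$ is nonzero, and its angle with $S$ is at most $\arcsin(s/\|S\|)\le\pi s/(2\|S\|)$. So any two such vectors are at angle at most $\pi s/\|S\|$.
\end{proof}

\section*{Appendix D: Worst-Case Regret for a Fixed Step Size}

\begin{proof}[Proof of Theorem \ref{worst}]
Define $\Phi(w)=\max_{x\in\X}\big\{w\cdot(x-v)-\frac1{2\eta}\|x-v\|^2\big\}$. The unique maximiser is $\Pi_\X(v+\eta w)$. Hence $\nabla\Phi(w)=\Pi_\X(v+\eta w)-v$, which is $\eta$-Lipschitz because projection is nonexpansive. It follows
\[
\Phi(-S_n)\le\Phi(-S_{n-1})-b_n\cdot(x_n-v)+\frac\eta2\|b_n\|^2.
\]
Sum over $n\le m$. To finish use $\Phi(0)=0$ and $\Phi(-S_m)\ge-S_m\cdot(u-v)-\frac1{2\eta}\|u-v\|^2$.
\end{proof}

\end{document}
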